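# Limits of Central Paths, Proximal-Point Sequences and Cauchy Trajectories for Tame Barriers in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For a semidefinite program with strictly feasible primal and dual, the central path of a function that is continuous on the closed cone selects the analytic center of the solution set. This rule is extended, without strict complementarity, to a class of functions that blow up at the boundary. First, for the sum of a tame (o-minimally definable) convex function and a continuous convex function, all cluster points of the path are shown to minimize one convex function. The main result identifies that function for tame strictly convex barriers $\operatorname{tr}f(X)$ that grow faster than the logarithm, such as $\operatorname{tr}X^{-1}$. The path converges to the analytic center of an affine slice of a face of the solution set, with respect to the barrier plus a convex rational correction. The slice and the correction are obtained from any bounded sequence with bounded Newton decrement. They are unaffected by strictly convex, possibly non-tame, modifications of $f$ that change $f'$ by $o(\sqrt{f''})$ at zero. For $f(t)=t^{-2}$, a change of order $O(\sqrt{f''})$ can destroy convergence. Finally, the limits of the generalized proximal-point sequences and of the Cauchy trajectories are shown to fill exactly this slice.

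**Keywords** Central path · Spectral barriers · Generalized proximal-point methods · Cauchy trajectory · Semidefinite programming

## 1 Introduction

The logarithmic central path of a semidefinite program converges, see Halická et al. [1] and Graña Drummond and Peterzil [2]. Its limit is the analytic center of the solution set under strict complementarity, see Luo et al. [3], but not in general [1]. Descriptions of the limit in degenerate cases were given by Sporre and Forsgren [4], Halická et al. [5] and da Cruz Neto et al. [6]. Basu and Mohammad-Nezhad [7] describe it by methods of real algebraic geometry.

Iusem et al. [8] studied paths defined by other functions, and linked them to proximal-point sequences and Cauchy trajectories. Da Cruz Neto, Ferreira, Oliveira and Silva [9] carried this theory to semidefinite programming. They proved that, if the function extends continuously to the closed cone, then the path converges to its minimizer on the solution set. The minimizer has to be unique for this argument; Bolte and Pauwels [10] give a divergent path for a continuous Legendre function on a square. For functions that blow up at the boundary, in particular $(\det X)^{-\alpha}$ and $\operatorname{tr}X^{-1}$, the convergence and the characterization of the limit were left open in [9], both for the path and for the proximal method.

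Convergence results for classes of spectral functions were later obtained by López and Ramírez [11] and, for symmetric cones, by Ramírez and Sossa [12]. For a tame barrier, convergence alone follows from o-minimality, as in [2], and we do not claim it as new. To our knowledge, no selection rule valid for all semidefinite programs was available for barriers such as $\operatorname{tr}X^{-1}$.

In this paper, we obtain such a rule under primal and dual strict feasibility. We begin with the sum of a tame convex function and an arbitrary continuous convex function; this setting contains the theorem of [9]. Our main result, Theorem 3.2, concerns tame barriers $\operatorname{tr}f(X)$ that grow faster than the logarithm, together with lower-order perturbations that need be neither tame nor bounded. It shows that the rule of [9] remains true after two changes. The solution set is replaced by an affine slice $M$ of one of its open faces, and a convex rational function $\sigma$ is added to the barrier. The algebraic form of $\sigma$ is the same for every $f$. It follows that the proximal limits from all starting points have the same range and fill $M$.

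In general, $M$ and $\sigma$ are obtained by a passage to the limit along a roughly central sequence, not by a closed formula in the data. We give a closed formula for $\operatorname{tr}X^{-1}$ under strict complementarity. We also show that no formula in terms of the solution set alone exists, since $M$ can be any one of its points.

Selection through limits of rescaled objectives follows Attouch [13]. Our third-derivative estimate is modeled on the self-concordance of Nesterov and Nemirovski [14]. Related estimates for trace functions with matrix monotone derivative are due to Faybusovich and Tsuchiya [15]; we do not need matrix monotonicity.

Section 1.1 fixes the notation, and Sect. 2 states the problem and three standard lemmas. Section 3 contains the results on central paths. They are applied to proximal-point sequences in Sect. 4 and to Cauchy trajectories in Sect. 5.

### 1.1 Notation and Terminology

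We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$. We use $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm. For $f:(0,\infty)\to\mathbb R$ and $X\in S^n_+$, let $\operatorname{tr}_+f(X)$ be the sum of $f$ over the positive eigenvalues of $X$. If $f$ is strictly convex, so is $\operatorname{tr}f(X)$ on $S^n_{++}$. For differentiable $\varphi$, put
$$D_\varphi(Y,X)=\varphi(Y)-\varphi(X)-\langle\nabla\varphi(X),Y-X\rangle .$$

A function is *tame* if it is definable in an o-minimal expansion of the real field. Examples are the functions built from semialgebraic functions, $\exp$ and $\log$. First-order constructions within one such structure, including infima and derivatives, preserve tameness. A tame function on $(0,1)$ is $C^3$ and monotone near $0$, so it has a limit there in $[-\infty,+\infty]$. See van den Dries and Miller [16].

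Let $f\in C^3$ with $f''>0$, and let $\theta(X)=\operatorname{tr}f(X)$. Denote by $d(x,y)$ and $d(x,y,z)$ the first and second divided differences of $f'$. Then $\nabla\theta(X)=f'(X)$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_a$, the Daleckii–Krein formulas [17] give
$$\|E\|_X^2:=D^2\theta(X)[E,E]=\sum_{a,b}d(x_a,x_b)E_{ab}^2,\tag{1}$$
$$D^3\theta(X)[E,E,E]=2\sum_{a,b,c}d(x_a,x_b,x_c)E_{ab}E_{bc}E_{ca}.\tag{2}$$

## 2 Preliminaries

Given $C\in S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:S^n\to\mathbb R^m$, we study the pair
$$\text{(P)}\ \ \min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \text{(D)}\ \ \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$
The following conditions are always in force.

(A1) $\mathcal A$ is surjective.

(A2) (P) has a feasible $X\succ0$, and (D) has a feasible pair with $S\succ0$.

Let $\mathcal F$, $\mathcal F^0$ and $\mathcal F^*$ be the feasible, strictly feasible and optimal sets of (P), and let $L=\operatorname{Null}(\mathcal A)$. Let $\operatorname{gap}(X)$ be $\langle C,X\rangle$ minus the optimal value. A positive definite dual slack shows that
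$$\|X\|\le c\,(1+\operatorname{gap}(X)),\qquad X\in\mathcal F,\tag{3}$$
for some $c$. In particular, $\mathcal F^*$ is nonempty and compact.

A convex function $\varphi:S^n_{++}\to\mathbb R$ is identified with its closure, which equals $+\infty$ outside $S^n_+$. Its *central path* is given by
$$X(\mu)\in\operatorname{argmin}\{\langle C,X\rangle+\mu\varphi(X):X\in\mathcal F\}.\tag{4}$$
For the functions considered in [9], this is the path defined there. Limits and cluster points of a path always refer to $\mu\downarrow0$.

**Lemma 2.1** *For small $\mu>0$, minimizers in (4) exist and are uniformly bounded. Their cluster points lie in $\mathcal F^*$.*

*Proof* The function $\varphi$ has an affine minorant. By (3), $\varphi\ge-c'(1+\operatorname{gap})$ on $\mathcal F$ for some $c'$. Hence the objective in (4) is closed and coercive on $\mathcal F$ when $\mu c'<1$. For each $Y\in\mathcal F^0$,
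$$(1-\mu c')\operatorname{gap}(X(\mu))\le\operatorname{gap}(Y)+\mu(\varphi(Y)+c').$$
Since $\operatorname{gap}(Y)$ can be arbitrarily small, $\operatorname{gap}(X(\mu))\to0$. Now use (3). □

**Lemma 2.2** *Let $\Psi_j$ be convex functions from a Euclidean space to $\mathbb R\cup\{+\infty\}$. Suppose that they converge pointwise on an open convex set $\Omega$ to a finite function $\Psi$. Let $L_j\to\hat L$ be a convergent sequence of subspaces, and let $W_j$ minimize $\Psi_j$ on $L_j$. If $\Psi$ has a unique minimizer $W^*$ on $\hat L\cap\Omega$, then $W_j\to W^*$.*

*Proof* The convergence is uniform on compact subsets of $\Omega$ [18, Theorem 10.8]. Choose $W_j'\in L_j$ with $W_j'\to W^*$. Suppose that $\|W_j-W_j'\|\ge\delta$ along a subsequence, where $\delta>0$ is small. At the point of the segment $[W_j',W_j]$ at distance $\delta$ from $W_j'$, the value of $\Psi_j$ is at most $\Psi_j(W_j')$. A cluster point of these points is a second minimizer, a contradiction. □

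**Lemma 2.3** *Let $\tau$ and $\hat\tau$ be closed proper convex functions. Suppose that, for every linear $\psi$, the functions $\tau+\psi$ and $\hat\tau+\psi$ have the same unique minimizer. Then $\tau=\hat\tau+\text{constant}$.*

*Proof* The two conjugates are finite, and at every point they have the same one-point subdifferential. So they are differentiable and differ by a constant. Conjugating again gives the claim. □

## 3 Limits of Central Paths in Semidefinite Programming

In this section, we determine the limit of the central path under either of the following assumptions.

(B1) $\varphi=\theta+\psi$, where $\theta:S^n_{++}\to\mathbb R$ is convex and tame, and $\psi:S^n_+\to\mathbb R$ is convex and continuous.

(B2) $\varphi(X)=\operatorname{tr}f(X)+\operatorname{tr}h(X)+\psi(X)$, where $\psi$ is as in B1 and

- (i) $f:(0,\infty)\to\mathbb R$ is tame and $C^3$, $f''$ is positive and nonincreasing, and $t^2f''(t)\to+\infty$ as $t\downarrow0$;
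- (ii) $h:(0,\infty)\to\mathbb R$ is $C^1$, $f+h$ is strictly convex, and $h'(t)=o(\sqrt{f''(t)})$ as $t\downarrow0$.

**Example 3.1** With $\theta=0$, assumption B1 covers the continuous functions of [9]. With $\psi=0$, it covers $-\log\det X$, $(\det X)^{-\alpha}$ for $\alpha>0$, and $\operatorname{tr}X^{-1}$.

**Example 3.2** The functions $t^{-p}$, for $p>0$, and $e^{1/t}$ satisfy B2(i). For $f(t)=1/t$, one may take $h(t)=-\log t$. One may also take $h(t)=t^{-1/3}(c+\sin\log t)$ with $c$ large, which is neither tame nor bounded.

**Example 3.3** Let $F$ be tame, $C^1$ and strictly convex, with $F(t)/\log(1/t)\to+\infty$ as $t\downarrow0$. Then $\operatorname{tr}F(X)$ satisfies B2. Indeed, $t^2F''(t)$ has a limit at $0$, and a finite limit would give $F=O(\log(1/t))$. So $F$ is $C^3$, with $F''$ positive and nonincreasing, on some $(0,2t_0)$. Let $f=F$ on $(0,t_0]$. Continue $f$ by
$$f''(t)=F''(t_0)(1+a(t-t_0))^{-3},$$
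where $a\ge0$ is chosen so that $f\in C^3$. Then $h=F-f$ vanishes near $0$.

Our first result shows that the tame part of $\varphi$ acts on the limit through a single function on $\mathcal F^*$.

**Theorem 3.1** *Let $\theta$ be as in* B1. *There is a closed proper convex function $\tau$ with $\operatorname{dom}\tau\subset\mathcal F^*$, depending only on $\theta$ and* (P)*, with the following property. For every $\psi$ as in* B1*, all cluster points of the central path of $\theta+\psi$ minimize $\tau+\psi$.*

*If $\psi$ is strictly convex on $\mathcal F^*$, or $\theta$ is strongly convex on bounded sets, then this minimizer is unique and the path converges to it. If $\theta=0$, then $\tau$ is the indicator function of $\mathcal F^*$.*

*Proof* Let $\Phi_\mu$ equal $\operatorname{gap}/\mu+\theta$ on $\mathcal F$ and $+\infty$ elsewhere, and put $\tau_\mu=\Phi_\mu-\min\Phi_\mu$. Define
$$\tau(X)=\sup_{\delta>0}\ \lim_{\mu\downarrow0}\ \inf_{\|Y-X\|\le\delta}\tau_\mu(Y).$$
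The inner limit exists in $[0,+\infty]$ by tameness. Thus $\tau$ is the epigraphical limit of $\tau_\mu$, and it is closed and convex [19, Chap. 7]. This means that, for every sequence $\mu_j\downarrow0$ and every $X$:

- $\liminf\tau_{\mu_j}(Y_j)\ge\tau(X)$ whenever $Y_j\to X$;
- $\tau_{\mu_j}(Y_j)\to\tau(X)$ for some $Y_j\to X$.

By Lemma 2.1, the minimizers of $\tau_\mu$ have a cluster point, and $\tau$ vanishes there. For $Y\in\mathcal F$ and $Y'\in\mathcal F^0$,
$$\tau_\mu(Y)\ge(\operatorname{gap}(Y)-\operatorname{gap}(Y'))/\mu+\theta(Y)-\theta(Y').$$
Hence $\tau=+\infty$ outside $\mathcal F^*$. If $\theta=0$, then $\tau=0$ on $\mathcal F^*$.

Let $X(\mu_j)\to\bar X$ on the path of $\theta+\psi$. Take $X\in\operatorname{dom}\tau$ and a sequence $Y_j$ as in the second property. Letting $j\to\infty$ in
$$(\tau_{\mu_j}+\psi)(X(\mu_j))\le(\tau_{\mu_j}+\psi)(Y_j)$$
gives $(\tau+\psi)(\bar X)\le(\tau+\psi)(X)$.

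Finally, suppose that $\theta$ is strongly convex with modulus $\gamma$ on a convex neighborhood of $\mathcal F^*$. The two properties pass the strong convexity inequality to the limit, so $\tau$ has modulus $\gamma$. Under either additional hypothesis, therefore, $\tau+\psi$ is strictly convex. □

**Corollary 3.1** *Suppose that no optimal solution is positive definite, and let $\alpha>0$. For every $\psi$ as in* B1*, the central path of $(\det X)^{-\alpha}+\psi(X)$ converges to the limit $X_{\log}$ of the central path of $-\log\det X$.*

*Proof* For $\theta(X)=(\det X)^{-\alpha}$, we have
$$D^2\theta(X)[E,E]\ge\alpha(\det X)^{-\alpha}\|X^{-1/2}EX^{-1/2}\|^2 .$$
The determinant vanishes on the compact set $\mathcal F^*$. So $\theta$ has arbitrarily large moduli of strong convexity on small neighborhoods of $\mathcal F^*$. By the preceding proof, $\operatorname{dom}\tau$ is a single point, and it suffices to treat $\psi=0$.

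In that case, $C-\nu X(\mu)^{-1}\in L^\perp$, where $\nu=\mu\alpha(\det X(\mu))^{-\alpha}$. Thus $X(\mu)$ is the logarithmic central point with parameter $\nu$. For $Y\in\mathcal F^0$,
$$\langle C,Y-X(\mu)\rangle=\nu\,(\langle X(\mu)^{-1},Y\rangle-n).$$
The left side is bounded and the last factor tends to $+\infty$. Hence $\nu\to0$. □

We now compute $\tau$ under B2. For the rest of this section, $\theta(X)=\operatorname{tr}f(X)$ and $\rho=(f'')^{-1/2}$. The function $\rho$ is nondecreasing and $\rho(t)/t\to0$. Since $\rho'$ has a limit at $0$, this limit is $0$. Integration gives $-tf'(t)\to+\infty$, and l'Hôpital's rule gives
$$\sqrt{f''(t)}=o(|f'(t)|),\qquad t\downarrow0.\tag{5}$$
In particular, both $f$ and $f+h$ tend to $+\infty$ at $0$.

**Lemma 3.1** *Assume* B2(i). *For all $\kappa,\varepsilon>0$, there is $K$ such that*
$$|D^3\theta(X)[E,E,E]|\le\|E\|_X^2\,\big(\varepsilon\|E\|_X+K\|E\|\big)$$
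*whenever $0\prec X\preceq\kappa I$ and $E\in S^n$.*

*Proof* Put $\ell(t)=\sup_{(0,t]}\rho'$ and $\Lambda=\ell(\kappa)$. For $0<x<t\le\kappa$,
$$0\le-\partial_t\log d(x,t)=\frac{1-f''(t)/d(x,t)}{t-x}\le\min\Big\{\frac1{t-x},\frac{\ell(t)}{\rho(t)}\Big\}.\tag{6}$$
The lower bound holds because $f''$ is nonincreasing, and the first upper bound is clear. The second upper bound follows from the first unless $\ell(t)(t-x)<\rho(t)$. In that case, integrate $f''(u)\le(\rho(t)-\ell(t)(t-u))^{-2}$ over $[x,t]$. This gives
$$d(x,t)\le \frac{f''(t)}{1-\ell(t)(t-x)/\rho(t)},$$
which is the required bound.

Call $\gamma\in(0,\Lambda]$ *admissible for $y$* if $\ell(t)\le\gamma$ for all $t\le\min\{\kappa,y+\rho(y)/\gamma\}$. The value $\Lambda$ is always admissible. Every fixed $\gamma$ is admissible for all small $y$. We claim that, if $x\le y\le z\le\kappa$ and $\gamma$ is admissible for $y$, then
$$d(x,y,z)^2\le e^2\Lambda\gamma\;d(x,y)\,d(x,z)\,d(y,z).\tag{7}$$

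By continuity, we may assume $y<z$. Put $\xi=(z-y)/\rho(y)$ and $q=d(x,y)/d(x,z)\ge1$. Integrate (6) over $[y,z]$, using the bound $\gamma/\rho(y)$ up to $y+\rho(y)/\gamma$ and the bound $1/(t-y)$ beyond it. We obtain $q\le e^{\gamma\xi}$ if $\gamma\xi\le1$, and $q\le e\gamma\xi$ otherwise. In both cases, $q\le1+e\gamma\xi$.

Next, integrating $f''(t)\ge(\rho(y)+\Lambda(t-y))^{-2}$ over $[y,z]$ gives
$$(z-y)^2d(y,z)\ge\xi^2/(1+\Lambda\xi).$$
Since $d(x,y,z)=(d(x,z)-d(x,y))/(z-y)$, it follows that
$$\frac{d(x,y,z)^2}{d(x,y)d(x,z)d(y,z)}=\frac{(q-1)^2}{q\,(z-y)^2d(y,z)}\le e^2\gamma^2\,\frac{1+\Lambda\xi}{1+e\gamma\xi}\le e^2\Lambda\gamma .$$
This proves (7).

Fix $\gamma\in(0,\Lambda]$, and choose $y_0>0$ such that $\gamma$ is admissible for all $y\le y_0$. Consider a summand of (2), and order its eigenvalues as $x\le y\le z$. If $y\le y_0$, then (1) and (7) bound its absolute value by $e\sqrt{\Lambda\gamma}\,\|E\|_X^3$. If $y>y_0$, then $d(y,z)\le f''(y_0)$, and (7) with $\Lambda$ in place of $\gamma$ gives the bound
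$$e\Lambda\sqrt{f''(y_0)}\,\|E\|_X^2\|E\|.$$
Sum the $n^3$ terms and take $\gamma$ small. □

**Lemma 3.2** *Assume* B2. *Let $X_j\succ0$ be bounded, and let $E_j\to0$ with $\|E_j\|_{X_j}$ bounded. Then $X_j+E_j\succ0$ for large $j$, and*
$$D_\theta(X_j+E_j,X_j)=\tfrac12\|E_j\|_{X_j}^2+o(1),\qquad \operatorname{tr}h(X_j+E_j)-\operatorname{tr}h(X_j)\to0 .$$

*Proof* Let $m_j(t)=\|E_j\|^2_{X_j+tE_j}$ for those $t\in[0,1]$ with $X_j+tE_j\succ0$. Let $\bar m$ bound all $m_j(0)$. As long as $m_j\le\bar m+1$, Lemma 3.1 gives
$$|m_j'|\le(\bar m+1)\big(\varepsilon\sqrt{\bar m+1}+K\|E_j\|\big).$$
The right side is arbitrarily small if we first take $\varepsilon$ small and then $j$ large. Hence $m_j(t)=m_j(0)+o(1)$ uniformly in $t$.

Now $m_j$ is the second derivative of $\theta(X_j+tE_j)$. So, for each large $j$, the function $\theta$ stays bounded along the segment, which therefore cannot reach $\partial S^n_+$. Taylor's formula gives the first estimate.

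For each $\varepsilon>0$, there is $K'$ with $|h'|\le\varepsilon\sqrt{f''}+K'$ on a bounded interval containing all the eigenvalues involved. By (1), the derivative of $\operatorname{tr}h(X_j+tE_j)$ is at most $n(\varepsilon\sqrt{m_j(t)}+K'\|E_j\|)$ in absolute value. This gives the second estimate. □

We now define the objects that appear in the main theorem. Call $(\mu_j,X_j)$ a *nearly central sequence* if $\mu_j\to0$, the points $X_j\in\mathcal F^0$ are bounded, and there is a constant $c$ such that
$$|\langle C/\mu_j+\nabla\theta(X_j),E\rangle|\le c\,\|E\|_{X_j},\qquad E\in L .\tag{8}$$
Thus the Newton decrement is bounded, but need not be small. Such sequences exist, since the central points of $\theta$ satisfy (8) with $c=0$.

Write $X_j=Q_j\operatorname{diag}(x_1^j,\dots,x_n^j)Q_j^T$, with $Q_j$ orthogonal and the eigenvalues in decreasing order. After passing to a subsequence, $Q_j\to Q$ and $X_j\to\iota(\bar Z)$, where $\bar Z\in S^s_{++}$ is diagonal and
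$$\iota(Z)=Q\operatorname{diag}(Z,0)Q^T,\qquad Z\in S^s .$$
Partition each $W\in S^n$ as
$$W=\begin{pmatrix}D&U\\U^T&V\end{pmatrix},\qquad D\in S^s .$$
For large $j$, define an automorphism of $S^n$ by $T_jW=Q_j(\omega^j\circ W)Q_j^T$. Here $\circ$ is the entrywise product, and $\omega^j$ is the symmetric matrix with
$$\omega^j_{ab}=\begin{cases}1,&a,b\le s,\\ |f'(x_b^j)|^{-1/2},&a\le s<b,\\ d(x_a^j,x_b^j)^{-1/2},&a,b>s.\end{cases}$$
Note that
$$d(z,x)/|f'(x)|\to1/z\quad\text{as }x\downarrow0,\text{ locally uniformly in }z>0.\tag{9}$$
We have $T_jW\to\iota(D)$. By (1) and (9), also $\|T_jW\|_{X_j}\le c'\|W\|$ for some $c'$.

Put $L_j=T_j^{-1}L$. By (8), there are bounded $G_j\in L_j$ such that
$$\langle C/\mu_j+\nabla\theta(X_j),T_jW\rangle=\langle G_j,W\rangle,\qquad W\in L_j .\tag{10}$$
Along a further subsequence, $L_j\to\hat L$ and $G_j\to G$. We call $(\iota,\bar Z,\hat L,G)$ *limit data* of the sequence. They do not involve $h$ or $\psi$.

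**Theorem 3.2** *Let $f$ satisfy* B2(i)*, and let $\tau$ be the function given by Theorem 3.1 for $\theta(X)=\operatorname{tr}f(X)$. Put $M=\operatorname{dom}\tau\subset\mathcal F^*$, and put $\sigma=\tau-\operatorname{tr}_+f$ on $M$.*

(i) *For any limit data of any nearly central sequence,*
$$M=\{\iota(\bar Z+D):\ W\in\hat L,\ \bar Z+D\succ0\},\tag{11}$$
*and, up to an additive constant,*
$$\sigma(\iota(Z))=-\langle f'(\bar Z),Z\rangle+\min_{\substack{W\in\hat L\\ D=Z-\bar Z}}\Big\{\operatorname{tr}(U^TZ^{-1}U)+\tfrac12\|V\|^2+\langle G,W\rangle\Big\}.\tag{12}$$
*In particular, $M$ is relatively open and consists of all positive semidefinite matrices with one fixed range in one affine subspace. The function $\sigma$ is convex and rational on $M$.*

(ii) *For all $h$ and $\psi$ as in* B2*, the central path of $\varphi$ converges to the unique solution of*
$$\min\{\operatorname{tr}_+(f+h)(X)+\psi(X)+\sigma(X):\ X\in M\}.\tag{13}$$

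*Proof* Fix limit data and the corresponding subsequence. Write $Z=\bar Z+D$ and $\Omega=\{W:Z\succ0\}$.

*Step 1. If $W\in\hat L\cap\Omega$, then $\iota(Z)\in\mathcal F^*$.*

Take $W_j\in L_j$ with $W_j\to W$. Then $T_jW_j\in L$ tends to $\iota(D)$, so $\iota(Z)$ is feasible. If $s=n$, then (8) forces $C\in L^\perp$, and every feasible point is optimal.

Let $s<n$, and put $\nu_j=-f'(x_n^j)\to+\infty$. By (1) and (5),
$$\|E\|_{X_j}\le\sqrt{f''(x_n^j)}\,\|E\|=o(\nu_j)\|E\|.$$
Thus, for every bounded sequence $E_j\in L$, condition (8) gives
$$\langle C,E_j\rangle/\mu_j=-\langle f'(X_j),E_j\rangle+o(\nu_j).\tag{14}$$

First take $E_j=Y-X_j$ with $Y\in\mathcal F^0$. In the basis $Q_j$, the last $n-s$ diagonal entries of $E_j$ eventually exceed $\lambda_{\min}(Y)/2$. So the right side of (14) eventually exceeds $\nu_j\lambda_{\min}(Y)/4$. It follows that $\mu_j\nu_j$ is bounded and that $\langle C,Y-\iota(\bar Z)\rangle\ge0$. Since $Y$ is arbitrary, $\iota(\bar Z)$ is optimal.

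Next take $E_j=T_jW_j$. Its last $n-s$ diagonal entries in the basis $Q_j$ tend to $0$, so the right side of (14) is $o(\nu_j)$. Hence $\langle C,\iota(D)\rangle=0$, and $\iota(Z)$ is optimal.

*Step 2. Convergence of the rescaled objectives.*

For $Y_j=X_j+T_jW\succ0$, define
$$\Psi_j(W)=D_\theta(Y_j,X_j)+\langle G_j,W\rangle+\operatorname{tr}h(Y_j)-\sum_{a>s}h(x_a^j)+\psi(Y_j),$$
and let $\Psi_j(W)=+\infty$ otherwise. This function is convex, because it differs from $\varphi(Y_j)$ by an affine function of $W$. By (10), it differs on $L_j$ from $\langle C,Y_j\rangle/\mu_j+\varphi(Y_j)$ by a constant. We claim that $\Psi_j$ converges pointwise on $\Omega$ to
$$\Psi(W)=\Psi^0(W)+\operatorname{tr}h(Z)+\psi(\iota(Z)),$$
where, with $D_\theta$ now taken in order $s$,
$$\Psi^0(W)=D_\theta(Z,\bar Z)+\operatorname{tr}(U^TZ^{-1}U)+\tfrac12\|V\|^2+\langle G,W\rangle .$$

Fix $W\in\Omega$. Put $X_j'=X_j+T_j\operatorname{diag}(D,0)$ and $E_j=Y_j-X_j'$, so that $E_j\to0$. In the basis $Q_j$, the matrix $X_j'$ is block diagonal. Its upper block $Z_j$ tends to $Z$, and its lower block is that of $X_j$. Hence $\nabla\theta(X_j')-\nabla\theta(X_j)$ is supported on the upper left block, where $E_j$ vanishes. Therefore
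$$D_\theta(Y_j,X_j)=D_\theta(X_j',X_j)+D_\theta(X_j'+E_j,X_j').$$
The first term tends to $D_\theta(Z,\bar Z)$. If $u_a$, for $a>s$, are the columns of $U$, then (1) and (9) give
$$\|E_j\|_{X_j'}^2=2\sum_{a>s}\frac{u_a^T\,d(Z_j,x_a^j)\,u_a}{|f'(x_a^j)|}+\|V\|^2\ \longrightarrow\ 2\operatorname{tr}(U^TZ^{-1}U)+\|V\|^2 .$$
Lemma 3.2, applied at $X_j'$, shows that $Y_j\succ0$ eventually and that the second term tends to half of this limit. It also shows that $\operatorname{tr}h(Y_j)-\operatorname{tr}h(X_j')\to0$. Finally, $\psi(Y_j)\to\psi(\iota(Z))$. This proves the claim.

*Step 3. Convergence along the subsequence.*

By Step 1, $Z$ is bounded on $\hat L\cap\Omega$. On this set, $\operatorname{tr}(U^TZ^{-1}U)$ therefore dominates a positive multiple of $\|U\|^2$. Moreover, $\operatorname{tr}(f+h)(Z)\to+\infty$ as $Z$ approaches a singular matrix. Hence $\Psi$ has compact sublevel sets in $\hat L\cap\Omega$.

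The function $\operatorname{tr}(U^TZ^{-1}U)$ is jointly convex. Consequently, $\Psi$ is strictly convex: on segments where $Z$ varies, this comes from $\operatorname{tr}(f+h)(Z)$, and on the others, from the terms in $U$ and $V$. So $\Psi$ has a unique minimizer $W^*$ on $\hat L\cap\Omega$.

By Step 2, $X(\mu_j)=X_j+T_jW_j^*$, where $W_j^*$ minimizes $\Psi_j$ on $L_j$. Lemma 2.2 gives $W_j^*\to W^*$, so $X(\mu_j)\to\iota(\bar Z+D^*)$.

*Step 4. Identification of $\tau$.*

On the set on the right of (11), define
$$\hat\tau(\iota(Z))=\min\{\Psi^0(W):W\in\hat L,\ D=Z-\bar Z\},$$
and let $\hat\tau=+\infty$ elsewhere. This function is convex. It is closed, because its sublevel sets are continuous images of compact sets.

Take $h=0$ and $\psi$ linear. By Step 3, $X(\mu_j)$ tends to the unique minimizer of $\hat\tau+\psi$. By (1), $\theta$ is strongly convex on bounded sets, so Theorem 3.1 shows that this point is also the unique minimizer of $\tau+\psi$. Lemma 2.3 now gives (11) and (12).

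Convexity of $\sigma$ follows by partial minimization. In (12), a strictly convex quadratic in $(U,V)$, with coefficients rational in $Z$, is minimized over a translate of a fixed subspace. The translation depends affinely on $Z$. By Cramer's rule, $\sigma$ is rational and has no pole on $M$. This proves (i).

Now let $h$ and $\psi$ be arbitrary, and let $\mu_j\downarrow0$ be any sequence. The central points of $\theta$ with these parameters form a nearly central sequence. By Step 3 and (i), a subsequence of $X(\mu_j)$ tends to the unique solution of (13). That solution does not depend on the sequence, which proves (ii). □

For the inverse barrier under strict complementarity, $M$ and $\sigma$ can be written directly in terms of the data. Suppose that, in some orthonormal basis, there are an optimal $X^*=\operatorname{diag}(Z^*,0)$ and an optimal dual slack $\operatorname{diag}(0,\Sigma)$, with $Z^*\in S^r_{++}$, $\Sigma\in S^{n-r}_{++}$ and $0<r<n$. Denote the corresponding blocks of $E\in S^n$ by $E_{11},E_{12},E_{22}$. Define
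$$N=\operatorname{argmin}\{\langle\Sigma,Y\rangle+\operatorname{tr}Y^{-1}:\ Y\succ0,\ Y=E_{22}\text{ for some }E\in L\},$$
$$\mathcal U=\{E_{12}:\ E\in L,\ E_{22}=N\}.$$
The first problem is feasible by A2. It is strictly convex with compact sublevel sets, so $N$ is well defined.

**Proposition 3.1** *In this situation, for $f(t)=1/t$, the set $M$ is the relative interior of $\mathcal F^*$. Up to a constant,*
$$\sigma(\operatorname{diag}(Z,0))=\min_{U\in\mathcal U}\operatorname{tr}(N^{-2}U^TZ^{-1}U).$$

*Proof* Choose a decomposition $L=L^1\oplus L^2\oplus L^3$ with
$$L^1=\{E\in L:E_{12}=0,\ E_{22}=0\},\qquad L^1\oplus L^2=\{E\in L:E_{22}=0\}.$$
Fix $\hat E\in L$ with $\hat E_{22}=N$. With $\varepsilon=\sqrt\mu$, parametrize $X^*+L$ by
$$X=X^*+E^1+\varepsilon(\hat E+E^2)+\varepsilon^{3/2}E^3,\qquad E^i\in L^i .$$
Put $Z=Z^*+E^1_{11}$, $U=(\hat E+E^2)_{12}$ and $V=E^3_{22}$. These are independent affine coordinates. The variable $U$ ranges over $\mathcal U$. The matrices $\operatorname{diag}(Z,0)$ with $Z\succ0$ form the relative interior of $\mathcal F^*$.

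Fix coordinates with $Z\succ0$. The Schur complement of $X_{11}$ in $X$ is
$$R=\varepsilon\big(N+\sqrt\varepsilon V-\varepsilon U^TZ^{-1}U+o(\varepsilon)\big).$$
We also have
$$\operatorname{tr}X^{-1}=\operatorname{tr}X_{11}^{-1}+\operatorname{tr}\big(R^{-1}(I+X_{12}^TX_{11}^{-2}X_{12})\big),\qquad \frac{\operatorname{gap}(X)}\mu=\frac{\langle\Sigma,N+\sqrt\varepsilon V\rangle}\varepsilon .$$
Optimality of $N$ gives $\langle\Sigma-N^{-2},V\rangle=0$. Expanding $R^{-1}$, we find that
$$\operatorname{gap}(X)/\mu+\operatorname{tr}X^{-1}-(\langle\Sigma,N\rangle+\operatorname{tr}N^{-1})/\varepsilon$$
tends to
$$\operatorname{tr}Z^{-1}+\operatorname{tr}(N^{-2}U^TZ^{-1}U)+\operatorname{tr}(N^{-2}VN^{-1}V).$$
This function is strictly convex and has compact sublevel sets, also after a linear function of $Z$ is added. Apply Lemma 2.2 for each linear $\psi$, and then Lemma 2.3. □

For instance, minimize $w$ over the positive semidefinite matrices $\left(\begin{smallmatrix}z&w\\w&w\end{smallmatrix}\right)\oplus(2-z)$. Here $\sigma=1/z$. The path of $\operatorname{tr}X^{-1}$ therefore ends at $z=4-2\sqrt2$, whereas the analytic center is $z=1$.

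In general, the solution set places no restriction on the limit.

**Proposition 3.2** *Let $f$ satisfy* B2(i). *Let $\mathcal S\subset S^r$ be an affine subspace that meets $S^r_{++}$, and suppose that $P=\mathcal S\cap S^r_+$ is bounded. For every $Z^*\in P$, there is a problem satisfying* A1 *and* A2 *for which*
$$\mathcal F^*=\{\operatorname{diag}(Z,0):Z\in P\},\qquad M=\{\operatorname{diag}(Z^*,0)\}.$$

*Proof* Since $P$ is bounded, separation gives $H\succ0$ such that $\langle H,Z\rangle$ equals a constant $c>0$ on $\mathcal S$. Put $B=Z^*H^{1/2}\ne0$ and $q(Z)=\operatorname{tr}(B^TZ^{-1}B)$. For positive definite $Z\in P$,
$$q(Z)-c=\operatorname{tr}\big(H(Z-Z^*)Z^{-1}(Z-Z^*)\big).\tag{15}$$
The infimum of $q$ over these $Z$ is $c$. Indeed, $q((1-t)Z^*+tZ)\le c/(1-t)$ for $0<t<1$.

Minimize $\operatorname{tr}Y$ over the positive semidefinite matrices
$$X=J\oplus(u),\qquad J=\begin{pmatrix}Z&uB\\uB^T&Y\end{pmatrix},\qquad Z\in\mathcal S,\ Y\in S^r,\ u\in\mathbb R .$$
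This problem is strictly feasible and has the stated solution set. For large $t$, the matrix $\left(\begin{smallmatrix}tH&-B/2\\-B^T/2&I\end{smallmatrix}\right)\oplus(\|B\|^2)$ is a positive definite dual slack. Assumption A1 holds once redundant equations are removed.

Consider the path of $\theta+\psi$, with $\psi$ linear. Along it, $u$ and $R=Y-u^2B^TZ^{-1}B\succ0$ tend to $0$. Since $R^{-1}$ is a principal submatrix of $J^{-1}$, the $r$ smallest eigenvalues of $J$ are at most the corresponding eigenvalues of $R$. The function $f$ decreases near $0$ and is bounded below on bounded sets. Hence
$$\operatorname{tr}f(J)\ge\operatorname{tr}f(R)-O(1).$$

Fix $Z'\in P$ and $\eta>0$ with $Z'\succ\eta I$, and let $a\in\{1,2\}$. Compare the central point with the feasible point whose variables $(Z,u,Y)$ are
$$\big(Z',\ au,\ R+a^2u^2B^T(Z'-\eta I)^{-1}B\big).$$
Its first block $J'$ satisfies $J'\succeq\operatorname{diag}(\eta I,R)$ and tends to $\operatorname{diag}(Z',0)$. Thus $\operatorname{tr}f(J')\le\operatorname{tr}f(R)+O(1)$. Optimality in (4) now gives
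$$\frac{u^2}\mu\big(q(Z)-a^2q(Z'-\eta I)\big)+f(u)-f(au)\le O(1).$$

Since $f(u)-f(2u)\ge-uf'(2u)\to+\infty$, the choice $a=2$ forces $u^2/\mu\to+\infty$. The choice $a=1$ then gives $\limsup q(Z)\le q(Z'-\eta I)$. As $Z'$ and $\eta$ are arbitrary, $q(Z)\to c$. By (15), $Z\to Z^*$. This holds for every linear $\psi$, so Lemma 2.3 completes the proof. □

The last example shows that $o$ cannot be replaced by $O$ in B2(ii), even for an analytic barrier and a strictly complementary problem.

**Example 3.4** Let $f(t)=t^{-2}$ and $h(t)=(3+\sin\log t)/t$. Then
$$\chi(t):=-t^2h'(t)=3+\sin\log t-\cos\log t,\qquad t^3h''(t)=6+\sin\log t-3\cos\log t>0 .$$
So $f+h$ is strictly convex and $h'=O(\sqrt{f''})$. With $(\beta_1,\beta_2)=(1,4)$, minimize $w$ subject to
$$X=\bigoplus_{i=1}^2\begin{pmatrix}z_i&u_i\\u_i&\beta_iw\end{pmatrix}\succeq0,\qquad z_1+z_2=2,\qquad u_1+u_2/8=2w .$$
The problem is strictly feasible. The dual slacks $I/5$ and $\operatorname{diag}(0,1,0,1)/5$ show that A2 and strict complementarity hold. We prove that the central path of $\varphi=\operatorname{tr}(f+h)$ does not converge.

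By the implicit function theorem, $w(\mu)$ is continuous. It tends to $0$, so it takes every small positive value. Moreover, $X(\mu)$ minimizes $\varphi$ among the feasible points with $w=w(\mu)$. For fixed $w$, use the affine coordinates $(z_1,\xi)$ defined by
$$u_i=\beta_i^{3/2}wv_i,\qquad v_1=z_1+\sqrt w\,\xi,\qquad v_2=z_2-\sqrt w\,\xi .$$

Fix $(z_1,\xi)\in(0,2)\times\mathbb R$ and let $w\downarrow0$. The larger eigenvalue of block $i$ tends to $z_i$. The smaller one satisfies
$$\lambda_i=\beta_iw-\frac{u_i^2}{z_i-\lambda_i}=\beta_iw\Big(1-\beta_i^2w\frac{v_i^2}{z_i}-\beta_i^3w^2+o(w^2)\Big).$$
Consequently,
$$(f+h)(\lambda_i)=(f+h)(\beta_iw)+\frac{2v_i^2}{wz_i}+2\beta_i+3\beta_i^2z_i^2+\beta_i\chi(\beta_iw)z_i+o(1).$$
Also $\sum_iv_i^2/z_i=2+w\xi^2\sum_i1/z_i$. Up to a term that depends only on $w$, therefore,
$$\varphi(X)=\sum_{i=1}^2\Big((f+h)(z_i)+3\beta_i^2z_i^2+\frac{2\xi^2}{z_i}\Big)+\big(\chi(w)-4\chi(4w)\big)z_1+o(1).$$

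The sum is smooth and strictly convex, with compact sublevel sets in $(0,2)\times\mathbb R$. The coefficient $\chi(w)-4\chi(4w)$ is a nonconstant periodic function of $\log w$. Choose two sequences $\mu_j\to0$ along which it takes two different constant values. By Lemma 2.2, $z_1(\mu_j)$ converges along each of them to the corresponding minimizer. These two minimizers differ, so the path does not converge.

## 4 Limits of Generalized Proximal-Point Sequences

In this section and the next, we assume in addition that $\varphi$ is $C^2$ with positive definite Hessian on $S^n_{++}$. We also assume that $\|\nabla\varphi(X)\|\to+\infty$ as $X$ approaches a boundary point; this is automatic under B2.

Let $X_0\in\mathcal F^0$, and let $\lambda_k>0$ satisfy $\sum_k\lambda_k^{-1}=+\infty$. The proximal-point sequence is
$$X_{k+1}=\operatorname{argmin}\{\langle C,X\rangle+\lambda_kD_\varphi(X,X_k):X\in\mathcal F\}.$$
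The minimum is attained, by (3) and $D_\varphi\ge0$. The gradient condition places the minimizer in $\mathcal F^0$, where it is unique. As observed in [8, 9], adding the optimality conditions gives
$$\nabla\varphi(X_k)-\nabla\varphi(X_0)+t_kC\in L^\perp,\qquad t_k=\sum_{i<k}\lambda_i^{-1}.\tag{16}$$
Thus, for $k\ge1$, the point $X_k$ is the central point of $\varphi-\langle\nabla\varphi(X_0),\cdot\rangle$ with parameter $1/t_k$.

**Theorem 4.1** (i) *Assume* B1*, with $\psi$ strictly convex on $\mathcal F^*$ or $\theta$ strongly convex on bounded sets. Then $X_k$ converges to the minimizer of $\tau+\psi-\langle\nabla\varphi(X_0),\cdot\rangle$. If $\varphi(X)=(\det X)^{-\alpha}$ and no optimal solution is positive definite, the limit is $X_{\log}$ for every $X_0$.*

(ii) *Assume* B2*, and put $\Gamma=\operatorname{tr}_+(f+h)+\psi+\sigma$ on $M$. Then $X_k$ converges to*
$$\pi(X_0)=\operatorname{argmin}\{\Gamma(X)-\langle\nabla\varphi(X_0),X\rangle:X\in M\}.\tag{17}$$
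*Moreover, $\pi(\mathcal F^0)=M$. In particular, the range of the limit matrix depends neither on $X_0$ nor on $\{\lambda_k\}$.*

*Proof* Absorb the linear term into $\psi$. Since $t_k\to+\infty$, the convergence statements follow from Theorem 3.1, Corollary 3.1 and Theorem 3.2.

It remains to show that $\pi$ is onto. Let $X\in M$. Since $M$ is relatively open, $\Gamma$ has a subgradient $H\in S^n$ at $X$. Let $X_0\in\mathcal F^0$ be the central point of $\varphi-\langle H,\cdot\rangle$ for some small $\mu$. Then
$$\nabla\varphi(X_0)-H+C/\mu\in L^\perp .$$
Differences of points of $M$ belong to $L$ and are orthogonal to $C$. Hence $\langle\nabla\varphi(X_0)-H,\cdot\rangle$ is constant on $M$, and (17) gives $\pi(X_0)=X$. □

## 5 Limits of Cauchy Trajectories in Riemannian Manifolds

Give $\mathcal F^0$ the Riemannian metric defined by $\nabla^2\varphi$. The Cauchy trajectory of $\langle C,\cdot\rangle$ from $X_0$ is the integral curve of its negative gradient. Equivalently, it is the curve in $\mathcal F^0$ with
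$$\nabla^2\varphi(X(t))X'(t)+C\in L^\perp,\qquad X(0)=X_0 .\tag{18}$$
Its relation to central paths is known, see [8, 9] and Alvarez et al. [20]. Theorem 3.2 allows us to describe the endpoints of all trajectories at once. Let $\Pi$ be the orthogonal projection of $S^n$ onto the direction space of $M$.

**Theorem 5.1** *Under the hypotheses of either part of Theorem 4.1, the Cauchy trajectory from any $X_0\in\mathcal F^0$ exists for all $t\ge0$ and converges to the limit given there.*

*Suppose that* B2 *holds with $\psi=0$ and $f+h$ real analytic, as for $\varphi(X)=\operatorname{tr}X^{-p}$. Then $\pi:\mathcal F^0\to M$ is a surjective real analytic submersion. The trajectories from $X_0$ and $X_0'$ have the same limit if and only if*
$$\Pi\nabla\varphi(X_0)=\Pi\nabla\varphi(X_0').$$

*Proof* Integrating (18) gives
$$\nabla\varphi(X(t))-\nabla\varphi(X_0)+tC\in L^\perp .$$
For each $t\ge0$, this relation has exactly one solution in $\mathcal F^0$, namely the minimizer of $t\langle C,\cdot\rangle+D_\varphi(\cdot,X_0)$. By the implicit function theorem, the solution is $C^1$ in $t$, so it satisfies (18). The trajectory is therefore the central path that appears in (16), with parameter $1/t$. This proves the first assertion.

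Under the additional hypotheses, $\Gamma$ is analytic on $M$, because $\sigma$ is rational and the range is constant on $M$. Its Hessian along $M$ is positive definite, because $(f+h)''>0$ and $\sigma$ is convex. Hence its gradient $\nabla_M\Gamma$ along $M$ is an analytic diffeomorphism onto an open set. By (17),
$$\nabla_M\Gamma(\pi(X_0))=\Pi\nabla\varphi(X_0).$$
This gives the analyticity of $\pi$ and the description of its fibers. The derivative $\Pi\nabla^2\varphi(X_0)$ is positive definite on the direction space of $M$, which is contained in $L$. So it maps $L$ onto that space, and $\pi$ is a submersion. Surjectivity was proved in Theorem 4.1. □

## 6 Final Remarks

We have extended the selection theorem of [9] to tame barriers, with no complementarity or nondegeneracy assumption. The two barriers singled out in [9] behave differently. For $(\det X)^{-\alpha}$, when the objective is not constant on $\mathcal F$, every proximal sequence ends at the limit of the logarithmic central path. For $\operatorname{tr}X^{-1}$, as for all barriers satisfying B2, the limit is the corrected analytic center (13), and the proximal limits fill the slice $M$.

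Three questions remain open. Outside the setting of Proposition 3.1, we have no general closed formula for $M$ and $\sigma$ in terms of $(\mathcal A,b,C)$. We do not know which pairs of the form (11)–(12) occur for a given $f$, although Proposition 3.2 shows that every point can be the limit. Finally, we have proved that the order in B2(ii) is sharp only for $f(t)=t^{-2}$.
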